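# Memorization with One Hidden Layer Without General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Since Baum's work of 1988 it has been known that one hidden layer of $O(N/d)$ gates can memorize $N$ points in general position in $\mathbb R^d$. Binary, sparse and one-hot data are typically far from general position, and for arbitrary data the known guarantee is $N$ gates. We show that the width needed on an arbitrary finite set $X\subset\mathbb R^d$ is governed by one number,
$$a(X)=\max_{\emptyset\ne S\subseteq X}\left\lceil \frac{|S|}{1+\dim \operatorname{aff}S}\right\rceil .$$
Our results are of two kinds.

- **The width needed to fit all labels.** For ReLU, GELU, sigmoid and other standard activations, this width lies between $a(X)/2$ and $O(a(X)+\log d)$. It is therefore $\Theta(a(X))$ for every set of at least $(d+1)\log(d+1)$ points.
- **The rank of the Jacobian.** On every dataset and at every width, the largest rank of the Jacobian of a ReLU net is given by the matroid union formula, up to a shift of $2d+1$ in the width.

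The main ingredient is a decomposition of arbitrary point sets, which we obtain from a quantitative Sylvester–Gallai theorem.

## 1 Introduction

A basic question about a neural architecture is how large it must be to fit arbitrary labels on a given training set. A hidden layer of $m$ gates on $\mathbb R^d$ has about $md$ parameters, so one hopes to fit $N$ labels with about $N/d$ gates.

### 1.1 A review of memorization with one hidden layer

Baum (1988) proved that $\lceil N/d\rceil$ threshold gates fit all binary labels on points in general position. Bubeck, Eldan, Lee and Mikulincer (2020) fitted real labels with $4\lceil N/d\rceil$ ReLU gates under the same hypothesis. Madden and Thrampoulidis (2024) obtained about $2N/d$ gates for smooth activations and generic data.

For arbitrary distinct points, $N$ gates suffice (Huang and Babri, 1998; Zhang et al., 2017), and about that many ReLU gates are needed if the points are collinear. Since collinear points are limits of points in general position, Baum's hypothesis cannot be removed by perturbing the data. Deeper nets can avoid the hypothesis (Yun, Sra and Jadbabaie, 2019), and for two hidden layers there are bounds adapted to the geometry of a given pair of classes (Dirksen, Finke and Genzel, 2024).

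A related quantity is the rank of the Jacobian of the outputs with respect to the weights. It equals the rank of the tangent kernel matrix, and Grigsby, Lindsey, Meyerhoff and Wu (2022) call it the batch functional dimension. On the Boolean cube, with an extra affine term, Cueto, Morton and Sturmfels (2010) bounded it using error-correcting codes.

To our knowledge, this leaves two questions open.

1. **Question 1.** How many gates does one hidden layer need to fit all labels on a given, arbitrary dataset? In particular, on which datasets are $O(N/d)$ gates enough?
2. **Question 2.** How large can the rank of the Jacobian of a ReLU net of width $m$ be on a given, arbitrary dataset?

### 1.2 Notation and Definitions

Throughout, $X$ is a set of $N\ge1$ distinct points of $\mathbb R^d$, and $r=d+1$. We identify $x\in X$ with the vector $(x,1)\in\mathbb R^r$. Affine functions then become linear functionals, and **no two points of $X$ are parallel**. We write $\operatorname{rk}S=\dim\operatorname{span}S=1+\dim\operatorname{aff}S$.

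**Definition 1 (Nets and their width).** A net of width $m$ is a function $f(x)=\sum_{j=1}^m c_j\,\sigma(w_j(x))$, where $c_j\in\mathbb R$ and the $w_j$ are linear functionals on $\mathbb R^r$. Let $W_\sigma(X)$ be the least $m$ such that every labeling $y\in\mathbb R^X$ is the restriction of such a net.

We call $\sigma$ *admissible* if it is locally Lipschitz, is not affine, and has an affine asymptote at each of $\pm\infty$. ReLU, leaky ReLU, ELU, softplus, GELU, SiLU, sigmoid and tanh are all admissible.

**Definition 2 (Density and excess).** For $R\subseteq X$ and an integer $k\ge0$, let
$$a(X)=\max_{\emptyset\ne S\subseteq X}\Big\lceil \frac{|S|}{\operatorname{rk}S}\Big\rceil,\qquad \nu_k(R)=\max_V\big(|R\cap V|-k\dim V\big),$$
where $V$ ranges over the linear subspaces of $\mathbb R^r$.

By Edmonds (1965), $a(X)$ is the least number of linearly independent sets that cover $X$, and it can be computed in polynomial time. By the matroid union theorem, $N-\nu_m(X)$ is the largest number of points covered by $m$ such sets. In general position, $a(X)=\lceil N/r\rceil$.

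**Definition 3 (Jacobian rank).** Given functionals $w_1,\dots,w_m$ that vanish nowhere on $X$, let $J$ be the $N\times mr$ matrix whose row indexed by $x$ is
$$\big(\mathbf 1_{w_1(x)>0}\,x^\top,\ \dots,\ \mathbf 1_{w_m(x)>0}\,x^\top\big).$$
If all $c_j\neq0$, then $J$ has the same column space as the Jacobian of the ReLU net. Let $D_m(X)$ be the largest possible rank of $J$.

**Definition 4 (Isolated sets and peelings).** A set $I\subseteq R$ is *isolated in $R$* if it is linearly independent and $R\cap\operatorname{span}I=I$. A *peeling* of $X$ is an ordered partition $I_1,\dots,I_T$ in which each $I_t$ is isolated in $I_t\cup\dots\cup I_T$. Let $T(X)$ be the least length of a peeling.

## 2 Statement and discussion of our results

The letter $C$ denotes absolute constants. Our answer to Question 1 is the following.

**Theorem 2.1 (The Main Theorem).** For every finite $X\subset\mathbb R^d$ and every admissible $\sigma$,
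$$\tfrac12\,a(X)\ \le\ W_\sigma(X)\ \le\ \min\big\{\,C\,(a(X)+\log r),\ 4\,a(X)^2\,\big\}.$$
For the ReLU activation we also have
$$a(X)\ \le\ W_{\rm ReLU}(X)\ \le\ 2\,a(X)+4d+2 .$$
In both cases, nets narrower than the lower bound fit only a Lebesgue null set of labelings.

Since $a(X)\ge N/r$, the logarithm is absorbed as soon as $N\ge r\log r$. This identifies the condition that replaces general position.

**Corollary 2.2.** Let $N\ge r\log r$ and let $\sigma$ be admissible. Then $W_\sigma(X)=\Theta(a(X))$. In particular, $O(N/d)$ gates suffice if and only if, uniformly in $j$, every $j$-dimensional affine subspace contains an $O((j+1)/d)$ fraction of $X$.

Baum's construction cuts the data into groups of $d$ points and passes a hyperplane through each group. General position ensures that this hyperplane meets no other point. The next theorem shows that suitable groups can be found in any dataset.

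**Theorem 2.3 (Short peelings exist).** For every finite $X\subset\mathbb R^d$,
$$a(X)\ \le\ T(X)\ \le\ \min\big\{\,C\,(a(X)+\log r),\ a(X)^2\,\big\}.$$

**Proof Sketch:** We grow an isolated set one point at a time. A new point $p$ rules out a point $q$ when, modulo the earlier choices, the line through $p$ and $q$ carries a third point. In a region of density $k$, a Sylvester–Gallai bound shows that a typical choice rules out only $O(k)$ points. So we can choose a number of points proportional to the rank of the region. We do this simultaneously in a nested family of dense subspaces, which makes an exponentially weighted sum of the excesses $\nu_k$ fall by a constant factor in every round.

Our answer to Question 2 loses no constant factor.

**Theorem 2.4 (Rank of the Jacobian).** For every finite $X\subset\mathbb R^d$ and every $m\ge1$,
$$D_m(X)\ \le\ N-\nu_m(X)\ \le\ D_{m+2d+1}(X).$$
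Moreover $D_{2T(X)}(X)=N$. Hence the least width at which the Jacobian can have rank $N$ lies between $a(X)$ and $\min\{a(X)+2d+1,\ C(a(X)+\log r)\}$.

**Remark.** The factor $2$ in the ReLU bound cannot be lowered. On a line, a ReLU net of width $m$ has at most $m+1$ pieces (Arora, Basu, Mianjy and Mukherjee, 2018; Mukherjee, 2021, Chapter 2). So alternating labels on $N$ collinear points need $N-2$ gates, while $a(X)=\lceil N/2\rceil$.

**Comparison to the results for general position.** For $N\ge r\log r$ we recover the known order $N/d$. The following three kinds of data fall outside the earlier theorems.

*Firstly*, suppose a group of invertible affine maps acts transitively on $X$. This holds for all binary vectors of a fixed weight, and for all one-hot encoded strings of a fixed length. The least subspace attaining $\nu_k(X)$ is then invariant and spanned by points of $X$ (Lemma 3.1), so it is $\{0\}$ or $\operatorname{span}X$. It follows that $a(X)=\lceil N/\operatorname{rk}X\rceil$, however many affine dependencies $X$ has.

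*Secondly*, let $X$ consist of the vectors $e_u+e_v$ for the edges $uv$ of a bipartite graph, as in user–item data. Then $a(X)$ is the arboricity of the graph.

*Thirdly*, an affine subspace of dimension $j$ contains at most $2^j$ binary vectors, and we may assume $r\le N$ by passing to the affine hull. So any $N\ge2$ points of $\{0,1\}^d$ can be given arbitrary real labels with $O(N/\log N)$ gates.

**Roadmap.** Section 3 proves Theorem 2.3, Section 4 proves Theorem 2.4, and Section 5 deduces Theorem 2.1. Two supporting lemmas are proved in the Appendix.

## 3 Peeling an arbitrary point set (Proof of Theorem 2.3)

The lower bound holds because a peeling is a partition into independent sets. The upper bound needs three lemmas.

The first records properties of the principal partition of a matroid (see Fujishige, 2009). Its proof is in Appendix A.

**Lemma 3.1 (Nested dense subspaces).** Let $R\subseteq X$ and $k\ge0$. Among the subspaces attaining $\nu_k(R)$ there is a least one, $V_k=V_k(R)$. With $\rho_k=\dim V_k$, the following hold.

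1. $V_k$ is spanned by $R\cap V_k$, and $V_{k+1}\subseteq V_k$. Also $\nu_k-\nu_{k+1}\le\rho_k$, and $\nu_k=\rho_k=0$ for $k\ge a(X)$.
2. If $Y\supseteq V_k$ is a subspace, then $|R\cap(Y\setminus V_k)|\le k\dim(Y/V_k)$. If $Y\subseteq V_k$, then $|R\cap(V_k\setminus Y)|\ge k\dim(V_k/Y)$.
3. Deleting points never increases $\nu_k$, and deleting a point of $R\cap V_k$ lowers it by $1$.
4. If $k\ge1$ and $I\subseteq R$, then at most $(k-1)|I|$ points of $(R\setminus I)\cap V_k(R)$ lie outside $V_{k-1}(R\setminus I)$.

The second lemma is an averaged Sylvester–Gallai theorem. In Appendix B we derive it by the design matrix method of Barak, Dvir, Wigderson and Yehudayoff (2011), using the rank bound of Dvir, Saraf and Wigderson (2014).

**Lemma 3.2 (Few collinear pairs).** Let $\mu\ge1$ be an integer. Let $Q$ be a finite set of nonzero, pairwise non-parallel real vectors, such that every subspace of dimension $j$ contains at most $\mu j$ of them. Then at most $36\mu|Q|$ ordered pairs of distinct members of $Q$ have a third member in their span.

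Those authors also pass to quotients to find isolated sets, as we do below. The existence of a single large isolated set goes back to Hansen (1965). We need isolated sets that thin out the dense subspaces at all levels at once. To measure this, put
$$\Lambda=2^{14},\qquad b=2\Lambda,\qquad \Psi(R)=\sum_{k\ge0}b^k\,\nu_k(R).$$

**Lemma 3.3 (One round).** Every nonempty $R\subseteq X$ has an isolated subset $I$ with $\Psi(R\setminus I)\le(1-2^{-34})\,\Psi(R)$.

This lemma gives the first upper bound at once. By Lemma 3.1(1) we have $\nu_k\le\sum_{j\ge k}\rho_j$, so
$$\Psi(R)\le2\sum_{k}b^k\rho_k.\tag{1}$$
Hence $\Psi(X)\le r\,b^{a(X)}$. On the other hand $\Psi(R)\ge\nu_0(R)=|R|$. Applying Lemma 3.3 repeatedly therefore exhausts $X$ within $1+2^{34}\ln(r\,b^{a(X)})\le C(a(X)+\log r)$ rounds.

### 3.1 Constructing one isolated set (Proof of Lemma 3.3)

Here $V_k$, $\rho_k$ and $\Psi$ refer to the given set $R$ unless another argument is shown.

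**Step 1: Choosing the levels.** Call a level $k$ *steep* if $\rho_k\ge\Lambda\max\{1,\rho_{k+1}\}$, and put
$$\Gamma=\sum_{k\text{ steep}}b^k\rho_k .$$
Let $k^*$ be the largest level with $\rho_{k^*}\ge1$. If $k<k^*$ is not steep, then $b^k\rho_k\le\frac12b^{k+1}\rho_{k+1}$. If $k^*$ is not steep, then $\rho_{k^*}<\Lambda$. Summing over $k$ and using (1) gives
$$\Psi\le4\,(\Gamma+\Lambda b^{k^*}).$$

If $\Lambda b^{k^*}\ge\Psi/8$, take $I$ to be one point of $R\cap V_{k^*}$. It is isolated, and deleting it lowers $\Psi$ by at least $b^{k^*}\ge\Psi/(8\Lambda)$. So assume from now on that $\Gamma\ge\Psi/8$.

For steep $k$ let $L_k=R\cap(V_k\setminus V_{k+1})$. By Lemma 3.1(1) and (2), $|L_k|$ lies between $\max\{k,1\}(\rho_k-\rho_{k+1})$ and $(k+1)(\rho_k-\rho_{k+1})$. Hence
$$\tfrac14(k+1)\rho_k\le|L_k|\le(k+1)\rho_k.\tag{2}$$

We start from $I=\emptyset$ and keep $I$ isolated in $R$ throughout. Say that $q\in R\setminus I$ is *blocked* if $\operatorname{span}(I\cup\{q\})$ contains a point of $R$ outside $I\cup\{q\}$. Adding an unblocked point keeps $I$ isolated.

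We visit the steep levels in decreasing order. If more than half of $L_k$ is blocked when we reach level $k$, we *skip* that level. Otherwise we add $\lfloor\rho_k/\Lambda\rfloor$ points of $L_k$ to $I$, as described in Step 3. In particular, $I\subseteq V_{k+1}$ when we reach level $k$.

**Step 2: How earlier levels block later ones.** A *threat* of a steep level $k$ is an ordered pair $(q,q')$ of distinct points of $L_k$ with $q'\in V_{k+1}+\operatorname{span}(q)$. Its *line* is the one-dimensional space $\operatorname{span}(q,q')\cap V_{k+1}$, and its *weight* is $b^k/(k+1)$. It is *triggered* once its line lies in $\operatorname{span}I$.

By Lemma 3.1(2), each $q$ is the first entry of at most $k+1$ threats. So by (2), the threats of level $k$ weigh at most $(k+1)b^k\rho_k$ in total.

Let $\Omega_j$ be the total weight of the threats whose line lies in $V_j$ but not in $V_{j+1}$. Such threats have level less than $j$, and each threat is counted for at most one $j$. Therefore
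$$\sum_j\frac{\Omega_j}{j+1}\le\Gamma.\tag{3}$$

Suppose $q\in L_k$ is blocked when we reach level $k$. Then some other point $q'\in R\setminus I$ equals $\alpha q+u$ with $u\in\operatorname{span}I\subseteq V_{k+1}$. Here $\alpha\ne0$ because $I$ is isolated, and $u\ne0$ because $q$ and $q'$ are not parallel. So $(q,q')$ is a triggered threat. By (2),
$$\text{if level $k$ is skipped, its triggered threats weigh at least } b^k\rho_k/8.\tag{4}$$

**Step 3: The choices within one level.** Fix a level $k$ that is not skipped. Write $\kappa=k+1$, $\rho=\rho_k$, $L=L_k$ and $A=V_{k+1}$.

Along with $I$ we maintain a subspace $Z$ with $A+\operatorname{span}I\subseteq Z\subseteq V_k$. Initially $Z=A$. Each new point $p$ will be chosen outside $Z$. After adding $p$, we replace $Z$ by a maximizer of
$$h(Y)=|L\cap Y|-2\kappa\dim(Y/A)$$
over the subspaces $Y$ with $Z+\operatorname{span}(p)\subseteq Y\subseteq V_k$.

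Each choice lowers $h(Z)$ by at most $2\kappa$, and Lemma 3.1(2) gives $h(Z)\le-|L\cap Z|$. So after $t$ choices at this level,
$$|L\cap Z|\le2\kappa t.\tag{5}$$
We also have
$$|L\cap(Y\setminus Z)|\le2\kappa\dim(Y/Z)\quad\text{whenever }Z\subseteq Y\subseteq V_k .\tag{6}$$
For $t=0$ this follows from Lemma 3.1(2), and afterwards from the maximality of $h(Z)$.

Call a point of $L\setminus Z$ *live* if it is not blocked.

**Claim.** At any time, there are at most $74\kappa|L|$ ordered pairs $(p,q)$ of distinct live points such that adding $p$ to $I$ blocks $q$.

*Proof.* For such a pair, some $z\in R\setminus(I\cup\{p,q\})$ equals $\alpha p+\beta q+u$ with $u\in\operatorname{span}I$. Both $\alpha$ and $\beta$ are nonzero, since $p$ and $q$ are unblocked.

If $z\in Z$, then $q\in Z+\operatorname{span}(p)$. By (6), this accounts for at most $2\kappa|L|$ pairs.

Otherwise $z\in L\setminus Z$. Map $L\setminus Z$ into $V_k/\operatorname{span}I$, and let $Q$ contain one vector for each direction that occurs. By (6), $Q$ satisfies the hypothesis of Lemma 3.2 with $\mu=2\kappa$. A live point shares its direction with no other point, so $p,q,z$ give three distinct members of $Q$ in a two-dimensional space. Lemma 3.2 leaves at most $72\kappa|L|$ such pairs. $\square$

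Call a live point a *candidate* if $k=0$ or if it lies in $V_{k-1}(R\setminus I)$. Suppose there are at least $|L|/4$ candidates. By the Claim, a uniformly random candidate blocks at most $296\kappa$ live points on average.

Next consider the threats that a candidate $p$ would newly trigger. Since $p\notin A+\operatorname{span}I$, adding $p$ leaves $A\cap\operatorname{span}I$ unchanged. So the lines of these threats lie in $V_k$ but not in $A$, and they are counted in $\Omega_k$.

No threat is newly triggered by two different candidates $p$ and $p'$. That would force $\operatorname{span}(I\cup\{p\})=\operatorname{span}(I\cup\{p'\})$, and $p$ would be blocked. By (2), a random candidate therefore triggers weight at most $16\Omega_k/(\kappa\rho)$ on average.

By Markov's inequality, some candidate exceeds neither of these two bounds by more than a factor $3$. We add such a candidate to $I$. It
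$$\text{blocks at most }888\kappa\text{ live points and triggers weight at most }48\Omega_k/(\kappa\rho).\tag{7}$$

It remains to check that there are still $|L|/4$ candidates after $t\le\rho/\Lambda$ choices. At least $|L|/2$ points were live initially. By (5) and (7), at most $890\kappa t$ of them have ceased to be live. Also $|I|\le\rho_{k+1}+t\le2\rho/\Lambda$, so by Lemma 3.1(4) at most $2\kappa\rho/\Lambda$ live points fail to be candidates. By (2), the number of candidates is at least
$$\frac{|L|}2-\frac{892\,\kappa\rho}{\Lambda}\ \ge\ \Big(\frac12-\frac{3568}{2^{14}}\Big)|L|\ \ge\ \frac{|L|}4 .$$
So all $\lfloor\rho/\Lambda\rfloor$ choices can be made.

**Step 4: The decrease of the potential.** By (7) and (3), the total weight triggered over all levels is at most $48\Gamma/\Lambda$. By (4), the skipped levels therefore contribute at most $384\Gamma/\Lambda\le\Gamma/2$ to the sum $\Gamma$.

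Delete the points of $I$ in the order in which they were chosen. By Lemma 3.1(3), a point chosen at level $k\ge1$ lowers $\nu_{k-1}$ by $1$, and a point chosen at level $0$ lowers $\nu_0$ by $1$. In both cases $\Psi$ falls by at least $b^{k-1}$. Steep levels satisfy $\lfloor\rho_k/\Lambda\rfloor\ge\rho_k/(2\Lambda)$, so
$$\Psi(R)-\Psi(R\setminus I)\ \ge\ \frac{\Gamma/2}{2\Lambda b}\ \ge\ \frac{\Psi(R)}{64\Lambda^2}=2^{-34}\,\Psi(R).\qquad\blacksquare$$

### 3.2 A bound independent of the dimension

We prove $T(X)\le a^2$ by induction on $a=a(X)$. If $a=1$, then $X$ itself is isolated.

For $a\ge2$, partition $X$ into $a$ independent sets and extend one of them to a basis $B\subseteq X$ of $\operatorname{span}X$. Then $X\setminus B$ is a disjoint union of $a-1$ independent sets. Write their points in the basis $B$.

The coordinate matrix of each of these sets has a nonzero maximal minor. So we can assign to each $q\in X\setminus B$ an element $\pi(q)\in B$ in its support, injectively on each set. The support of $q$ has a second element, because $q$ is not parallel to $\pi(q)$. Draw an arc from $\pi(q)$ to one such element.

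This gives a directed graph on $B$ with out-degrees at most $a-1$. Every subgraph has a vertex of degree at most $2(a-1)$, so the graph has a proper coloring with $2a-1$ colors. No color class contains the support of a point of $X\setminus B$, so every class is isolated in $X$. Hence
$$T(X)\le2a-1+T(X\setminus B)\le 2a-1+(a-1)^2=a^2 .$$
This completes the proof of Theorem 2.3. $\blacksquare$

## 4 The rank of the Jacobian (Proof of Theorem 2.4)

For any subspace $V$, the rows of $J$ indexed by $X\cap V$ lie in $V^m$. Thus $\operatorname{rank}J\le|X\setminus V|+m\dim V$, which gives $D_m(X)\le N-\nu_m(X)$. The lower bounds on the rank come from the following observation.

**Lemma 4.1.** Let $B_1,\dots,B_T$ be disjoint independent subsets of $X$. Suppose that for each $t$, two of the functionals $w_j$ have opposite signs on $B_t$ and equal signs on $B_{t+1}\cup\dots\cup B_T$. Then $\operatorname{rank}J\ge\sum_t|B_t|$.

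*Proof.* Let $w,w'$ be the two functionals for $t$. For every functional $u$, the vector $x\mapsto(\mathbf 1_{w(x)>0}-\mathbf 1_{w'(x)>0})\,u(x)$ lies in the column space of $J$. It vanishes on the later sets, and it takes arbitrary values on $B_t$ as $u$ varies. By back substitution, the column space projects onto $\mathbb R^{B_1\cup\dots\cup B_T}$. $\square$

Given a peeling, choose a functional $\ell_t$ that vanishes on $I_t$ and at no later point. This is possible because the later points lie outside $\operatorname{span}I_t$. Applying Lemma 4.1 to the affine functions $\ell_t\pm\varepsilon$, for small $\varepsilon>0$, gives $D_{2T(X)}(X)=N$.

To spend only one gate per independent set, we let many sets share one of their two functionals. A *chain* is a sequence of subspaces $\{0\}=A_0\subsetneq\dots\subsetneq A_h=\mathbb R^r$. Its *blocks* are the pairs $(A_{i-1},A_i)$, and a point *belongs* to this block if it lies in $A_i\setminus A_{i-1}$.

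**Lemma 4.2 (One reference gate per chain).** For every chain there is a functional $w_0$, nonzero on $X$, with the following property. Let $R\subseteq X$, and let $e_i$ be the rank in $A_i/A_{i-1}$ of the points of $R$ in block $i$. Then there is a functional $w$, nonzero on $X$, such that
$$\{x\in R:\ w(x)w_0(x)<0\}$$
is independent and has exactly $e_i$ points in block $i$, for every $i$.

*Proof.* Choose a functional $\lambda_i$ that vanishes on $A_{i-1}$ and at no point of $X$ in block $i$. Put $w_0=\sum_iM^i\lambda_i$, with $M$ so large that $w_0$ has the sign of $\lambda_i$ on block $i$. Let $\tilde x=\operatorname{sign}(w_0(x))\,x$.

Consider the images in $A_i/A_{i-1}$ of the vectors $\tilde x$, for $x\in R$ in block $i$. Since $\lambda_i$ is positive on them, they generate a pointed polyhedral cone of dimension $e_i$. Choose a chain of faces of this cone, of dimensions $0,1,\dots,e_i$. Let layer $(i,j)$ consist of the points whose image lies in the face of dimension $j$ but not in the face of dimension $j-1$.

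These layers are nonempty and partition $R$. Order them lexicographically. Each face is a facet of the next, so each layer has a functional $\eta$ that vanishes on all earlier layers and satisfies $\eta(\tilde x)>0$ on that layer.

Starting from $w=0$, we treat the layers in order. We arrange that $w(\tilde x)$ is negative at exactly one point of each layer and positive at the others. In a new layer the vectors $\tilde x/\eta(\tilde x)$ are distinct, because no two points are parallel. So after a perturbation of $w$ that preserves the earlier signs, the ratios $w(\tilde x)/\eta(\tilde x)$ are distinct. Now replace $w$ by $w-\tau\eta$, with $\tau$ slightly above the smallest ratio. This does not affect the earlier layers.

A last perturbation makes $w$ nonzero on all of $X$. The functionals $\eta$ show that a set with one point in each layer is independent. $\square$

We now show that few chains are needed. Given a current set $R$, define the *load* and the *peak* of a block $(A,A')$ as
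$$\frac{|R\cap(A'\setminus A)|}{\dim(A'/A)}\qquad\text{and}\qquad\max_{A\subsetneq Y\subseteq A'}\frac{|R\cap(Y\setminus A)|}{\dim(Y/A)}$$
respectively. The block is *balanced* if the two are equal. The points of a nonempty balanced block span $A'/A$.

An unbalanced block can be *split* by inserting into the chain a subspace $Y$ that attains the peak. Neither of the two new blocks has a larger peak than the old one.

Start with $R=X$, and successively let $A_i$ attain the peak of $(A_{i-1},\mathbb R^r)$. This gives balanced blocks, of dimensions $r_i$ and loads $s_1\ge s_2\ge\cdots$. If exactly $j$ of the loads exceed $m$, then
$$\sum_ir_i\max\{0,s_i-m\}=|X\cap A_j|-m\dim A_j\le\nu_m(X).\tag{8}$$

Now perform $m+d$ rounds. In each round, delete from $R$ the set given by Lemma 4.2, and then split blocks until all are balanced. Let $n_t$ be the number of the first $t$ rounds in which a split occurs. A chain has at most $d+1$ blocks, so $n_t\le d$.

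In a round without a split, the peak of every nonempty block falls by exactly $1$. In any other round, no peak increases. By induction, after round $t$ every block descending from the $i$-th initial block has peak at most $\max\{0,s_i-t+n_t\}$. By (8), at most $\nu_m(X)$ points remain after round $m+d$.

We used one functional $w$ in each round, and one functional $w_0$ for each of at most $d+1$ chains. Lemma 4.1 gives $D_{m+2d+1}(X)\ge N-\nu_m(X)$. The last sentence of the theorem follows from Theorem 2.3 and the fact that $\nu_m(X)=0$ exactly when $m\ge a(X)$. $\blacksquare$

## 5 Fitting all labels (Proof of Theorem 2.1)

**The lower bounds.** Choose $S\subseteq X$ with $|S|>(a(X)-1)\operatorname{rk}S$. The values of a net on $S$ depend only on the $c_j$ and on the restrictions of the $w_j$ to $\operatorname{span}S$. So they are a locally Lipschitz function of $m(1+\operatorname{rk}S)\le2m\operatorname{rk}S$ real parameters. If $2m<a(X)$, this number is less than $|S|$, and the image is a null set in $\mathbb R^S$.

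For ReLU we may take $c_j\in\{\pm1\}$, which leaves $m\operatorname{rk}S$ real parameters. The same conclusion then holds for $m<a(X)$.

**The upper bound for ReLU.** We use the difference quotients of Bubeck et al. (2020). By Theorem 2.4 there are $a(X)+2d+1$ functionals $w_j$ for which $J$ has rank $N$. Hence for every labeling $y$ there are functionals $u_j$ such that, on $X$ and for small $\varepsilon>0$,
$$y=\sum_j\mathbf 1_{w_j>0}\,u_j=\sum_j\frac{\operatorname{ReLU}(w_j+\varepsilon u_j)-\operatorname{ReLU}(w_j)}{\varepsilon}.$$
This net has width $2a(X)+4d+2$.

**The upper bound for admissible activations.** By Theorem 2.3, it suffices to prove $W_\sigma(X)\le4T(X)$.

Write $\Delta g(u)=g(u+\theta)-g(u)$. Since $\sigma$ is continuous and not affine, there is a $\theta>0$ for which $\Delta^2\sigma$ is not identically zero. The function $\Delta^2\sigma$ tends to $0$ at $\pm\infty$, and hence so does $\phi=\Delta^3\sigma$, which is a combination of four gates.

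Along a progression $u+\theta\mathbb Z$ through a point where $\Delta^2\sigma\ne0$, the values of $\Delta^2\sigma$ must both rise and fall. So there are $u_-,u_+$ and $\gamma>0$ with $\phi(u_-)\le-\gamma$ and $\phi(u_+)\ge\gamma$.

Take a peeling of length $T=T(X)$, with functionals $\ell_t$ as in Section 4. For $z\in[0,1]^X$, let $\delta_t^z$ be the least-norm functional with
$$\delta^z_t(x)=(1-z_x)\,u_-+z_x\,u_+\qquad(x\in I_t).$$
It exists because $I_t$ is independent, and it is continuous in $z$. Given labels $y$, choose positive $c_T,\dots,c_1$, in this order, such that
$$\gamma c_t>\|y\|_\infty+1+\|\phi\|_\infty\sum_{s>t}c_s .$$
Consider the net of width $4T$ given by
$$f_z(x)=\sum_{t=1}^Tc_t\,\phi\big(M\ell_t(x)+\delta_t^z(x)\big).$$
For large $M$, uniformly in $z$, the $t$-th term has absolute value at most $1/T$ on $I_{t+1}\cup\dots\cup I_T$.

Now let $x\in I_t$. The terms before the $t$-th contribute at most $1$ in absolute value, and the later ones at most $\|\phi\|_\infty\sum_{s>t}c_s$. So $f_z(x)-y_x$ is negative when $z_x=0$ and positive when $z_x=1$. The Poincaré–Miranda theorem states that a continuous map $[0,1]^X\to\mathbb R^X$ with these signs on opposite faces has a zero. Hence $f_z=y$ on $X$ for some $z$. $\blacksquare$

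## 6 Conclusion

The width that one hidden layer needs on a dataset is determined, up to a constant factor and an additive $O(\log d)$, by the densest affine subspace of the data.

We have not removed the additive term. It matters only when $a(X)<\log r$, and there the bound $4a(X)^2$ limits the ratio between our upper and lower bounds to $O(\sqrt{\log r})$. Whether $W_\sigma(X)=O(a(X))$ holds in this range too remains open.

The constant $C$ from our proof is very large, and we have not controlled the size of the weights. It would also be interesting to know whether $D_m(X)=N-\nu_m(X)$ holds exactly on every dataset.

## Appendix

### A Proof of Lemma 3.1

Put $g_k(V)=|R\cap V|-k\dim V$. For any two subspaces,
$$g_k(V+V')+g_k(V\cap V')\ge g_k(V)+g_k(V').\tag{9}$$
So the maximizers of $g_k$ are closed under intersection, and one of least dimension is contained in all the others.

(1) The span of $R\cap V_k$ is also a maximizer, so it equals $V_k$.

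By (9) and the maximality of $g_k(V_k)$, we have $g_k(V_{k+1}\cap V_k)\ge g_k(V_{k+1})$. Since $g_{k+1}=g_k-\dim$, the same inequality holds for $g_{k+1}$. The minimality of $V_{k+1}$ gives $V_{k+1}\subseteq V_k$.

Next, $\nu_{k+1}\ge g_{k+1}(V_k)=\nu_k-\rho_k$. Finally, for $k\ge a(X)$ we have $g_k\le0$, so $\{0\}$ is a maximizer.

(2) Both inequalities restate $g_k(Y)\le g_k(V_k)$.

(3) Deleting a point does not increase any value of $g_k$. A point of $V_k$ lies in every maximizer, and every other subspace already has $g_k\le\nu_k-1$.

(4) Let $V'=V_{k-1}(R\setminus I)$ and $c=\dim\big(V_k/(V_k\cap V')\big)=\dim\big((V_k+V')/V'\big)$. Apply (2) to $R\setminus I$ at level $k-1$ with $Y=V_k+V'$, and to $R$ at level $k$ with $Y=V_k\cap V'$. This gives
$$|(R\setminus I)\cap(V_k\setminus V')|\le(k-1)c,\qquad|R\cap(V_k\setminus V')|\ge kc .$$
Subtracting shows that $c\le|I|$, and the first inequality then gives the claim. $\blacksquare$

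### B Proof of Lemma 3.2

We use the following rank bound.

**Theorem (Dvir, Saraf and Wigderson, 2014).** Let a real or complex matrix have $n$ columns. Suppose each row has at most $q$ nonzero entries, each column has at least $k$, and the supports of any two columns share at most $t$ rows. Then its rank is at least $n/\big(1+q(q-1)t/k\big)$.

Consider a two-dimensional subspace containing $s\ge3$ members of $Q$. There is a Latin square $\circ$ on these members with $p\circ p=p$, since such squares exist in every order other than $2$. Form the $s(s-1)$ triples $(p,\,p',\,p\circ p')$ with $p\ne p'$. Each has three distinct entries.

Do this in every such subspace. Any two members of $Q$ then lie together in at most $6$ triples, and the total number of triples equals the number of ordered pairs to be bounded.

Suppose there are more than $36\mu|Q|$ triples. Repeatedly delete a vector that lies in at most $36\mu$ remaining triples, together with those triples. A nonempty set $Q'$ survives, and each of its members lies in more than $36\mu$ surviving triples.

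Each triple satisfies a linear relation with three nonzero coefficients. By the theorem, the matrix of these relations has rank at least $|Q'|/(1+1/\mu)$. Hence $\operatorname{rk}Q'\le|Q'|/(\mu+1)$. This contradicts $|Q'|\le\mu\operatorname{rk}Q'$. $\blacksquare$
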